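# A cube-root law for the missing-data penalty in the selection of latent structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The criteria $\mathrm{AIC}_{x;y}$ and PDIO add to AIC a penalty for missing data. They were derived for models with nonsingular Fisher information, where this penalty is bounded. We ask what they select when a candidate has a superfluous mixture component or factor, so that its information is singular at the true distribution. For compact analytic models that are mixtures or have nonsingular complete-data information, we prove that the penalty is then at least a constant times the reciprocal Hellinger distance to the true distribution. In a finite list containing a regular correct model, such a candidate is therefore selected with probability $O(\exp(-cn^{1/3}))$, although the criteria contain no diverging sequence. For normal location and Poisson mixtures with compact parameter sets, we find the exact constant in the exponent. The price is that departures from the smaller model of divergence $o(n^{-2/3})$ are missed. For univariate normal location mixtures, we also prove consistency with no bound on the means or on the number of components.

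## 1 Introduction

A latent variable model specifies the distribution of complete data $x=(y,z)$, but it is fitted to $y$ alone. Let $y_1,\dots,y_n$ be independent observations from a density $q$, and let $p_\theta$, $\theta\in\Theta\subset\mathbb R^d$, be the marginal density of $y$ under the model. We write $\ell(g)=\sum_t\log g(y_t)$ and $\ell(\theta)=\ell(p_\theta)$, and let $\hat\theta$ be a global maximizer of $\ell$. With $I_x$ and $I_y$ the Fisher information matrices of $x$ and $y$, put
$$T(\theta)=\operatorname{tr}\{I_x(\theta)I_y(\theta)^{-1}\}.$$
Shimodaira and Maeda (2018) derived
$$\mathrm{AIC}_{x;y}=-2\ell(\hat\theta)+d+T(\hat\theta)$$
as an estimator of the expected Kullback–Leibler divergence for complete data. It revises the criterion PDIO of Shimodaira (1994), whose penalty is $2T(\hat\theta)$. We treat both through
$$\mathrm{IC}=-2\ell(\hat\theta)+(2-b)d+b\,T(\hat\theta),\qquad 0<b\le2. \tag{1}$$
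The value $b=1$ gives $\mathrm{AIC}_{x;y}$, and $b=2$ gives PDIO. The excluded value $b=0$ gives AIC.

The derivations require $I_y$ to be nonsingular near the limit of $\hat\theta$. The penalty then converges to a constant, so one expects (1) to overfit with positive limiting probability, as AIC does. However, the choice to be made for a latent variable model often concerns $z$ itself, such as the number of components or factors. A candidate with too many of them has singular information at the true distribution. The criterion can still be evaluated at $\hat\theta$, but its theory no longer applies. What does it select?

We show that the penalty diverges by itself, at a rate common to a broad class of models. Let $h$ be the Hellinger distance from the fitted distribution to $q$. Under the analyticity and compactness conditions of Section 2, an overfitted model satisfies $T\ge c/h$. Its gain in log-likelihood is roughly $nh^2$, so it can be selected only when $h$ is at least of order $n^{-1/3}$. This has probability at most of order $\exp(-cn^{1/3})$. Thus a bias correction of AIC type is a consistent selector of latent structure.

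The closest earlier idea is due to Windham and Cutler (1992), who chose the number of mixture components from the smallest eigenvalue of $I_x^{-1}I_y$. Polymenis and Titterington (1998) exploited the fact that this eigenvalue is near zero for an overfitted mixture. The same degeneracy underlies the slow convergence of EM studied by Dwivedi et al. (2020). We know of no earlier rate for it in general models, and of no selection theory for (1) in singular models. The extension of $\mathrm{AIC}_{x;y}$ by Imori and Shimodaira (2019) also concerns regular models.

Existing consistency theorems use a penalty that is made to diverge with $n$. See Keribin (2000), Gassiat and van Handel (2013) and Nguyen and Nguyen (2025) for mixtures, Nguyen and Hirose (2026) for factor analysis, and Chambaz, Garivier and Gassiat (2009) for normal mixtures with unbounded means and order. The entropy penalty of Hayashida and Sugasawa (2026) and the spectral threshold of Gassiat and Naulet (2026) are also scaled by prescribed sequences. Chambaz (2006) studied overestimation rates for prescribed penalties, and showed that a consistent rule cannot have an exponential rate. In (1) no sequence is prescribed, and the scale $n^{1/3}$ comes from the model.

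Section 2 describes the models. Section 3 gives the lower bound on the penalty, and Section 4 gives consistency and its price. Section 5 determines the exact exponent for exponential family mixtures. Section 6 removes all bounds on the parameters of a normal location mixture. Section 7 discusses the scope of the results, and all proofs are in the Appendix.

## 2 Regular and redundant models

All densities are positive on a common sample space and smooth in the parameter. The letters $c$ and $C$ denote positive constants that may change between appearances. We write
$$h(g,g')^2=\int(\sqrt g-\sqrt{g'})^2,\qquad h(\theta)=h(p_\theta,q).$$
We set $T=\infty$ when $I_y$ is singular or a mixing weight is zero. Since $I_x-I_y$ is nonnegative definite, $T\ge d\ge1$. Since a trace dominates the largest eigenvalue, finite $T$ implies
$$v^\top I_xv\le T\,v^\top I_yv\quad\text{for all }v. \tag{2}$$

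By a *mixture* we mean $p_\theta=\sum_{j=1}^k\pi_jf(\phi_j)$, where $z$ is the label, the weights range over the closed simplex, and the atoms $\phi_j$ range over a set $\Omega\subset\mathbb R^m$. Let $J(\phi)$ be the Fisher information of $f(\phi)$. A direction $v=(\dot\pi_j,\dot\phi_j)_j$ with $\sum_j\dot\pi_j=0$ has
$$v^\top I_xv=\sum_{j=1}^k\left\{\dot\pi_j^2/\pi_j+\pi_j\dot\phi_j^\top J(\phi_j)\dot\phi_j\right\}. \tag{3}$$

Except in Section 6, we assume that $\Theta$ is compact and that
$$|p_\theta(y)-p_{\theta'}(y)|\le M(y)|\theta-\theta'|,\qquad \int M<\infty. \tag{4}$$
Let $\Theta_0=\{\theta\in\Theta:p_\theta=q\}$. A model is *wrong* if $\Theta_0$ is empty. It is *regular* if $\Theta_0$ is nonempty and $T$ is bounded near $\Theta_0$.

A model is *redundant* if $\Theta_0$ is nonempty and each $\theta_0\in\Theta_0$ has an open neighborhood $V\subset\mathbb R^d$ and a function $w>0$ satisfying the three conditions below. The formula for $p_\theta$ is supposed to extend to $V$, even beyond $\Theta$. For a mixture, $V^+$ denotes the part of $V$ where all weights are positive. For other models, $V^+=V$.

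- **(R1)** The map $\theta\mapsto p_\theta$ is real analytic from $V$ into $L^2(1/w)$, and $p_\theta\ge w$ on $V^+$.
- **(R2)** $I_y(\theta)$ is singular at every $\theta\in V^+$ with $p_\theta=q$.
- **(R3)** Either $I_x$ is continuous and positive definite on $V$, or the model is a mixture. In the latter case, near each atom of $\theta_0$, the map $\phi\mapsto f(\phi)$ is analytic into $L^2(1/w)$ and $J$ is continuous and positive definite.

Condition (R2) expresses the redundancy, and the other two are smoothness conditions. No assumption is made on the true conditional distribution of $z$ given $y$.

**Example 1 (exponential family mixtures).** Let $f(y;\phi)=f_0(y)\exp\{\phi^\top y-\psi(\phi)\}$ with $\psi$ finite on $\mathbb R^m$. Suppose that the functions $y^\alpha e^{\phi^\top y}$, for multi-indices $\alpha$ and $\phi\in\mathbb R^m$, are linearly independent under $f_0$. This covers normal location families with known covariance and products of Poisson distributions.

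Let $\Omega$ be compact, and let $q=\sum_{i=1}^{k_0}\pi_i^0f(\phi_i^0)$ have positive weights and distinct atoms in its interior. Conditions (R1) and (R3) hold with $w=cf_0e^{-C|y|}$. By linear independence, the $k$-component model is wrong for $k<k_0$ and regular for $k=k_0$. For $k>k_0$, any representation of $q$ with positive weights has two equal atoms. Transferring weight between them leaves $p_\theta$ unchanged, so the model is redundant.

**Example 2 (factor analysis).** Let $y=\Lambda z+e\in\mathbb R^m$, where $z$ is standard normal of dimension $k$, $\Lambda$ is lower triangular, and $e\sim N(0,\Psi)$ with $\Psi$ positive and diagonal. Suppose that any $k_0$ rows of the true $m\times k_0$ matrix $\Lambda_0$ are independent. Consider $k\le K$, where $K>k_0$ and $m\ge K+2k_0$, with compact parameter sets that contain a representation of $q$ when $k\ge k_0$. The models with $k<k_0$, $k=k_0$ and $k>k_0$ are again wrong, regular and redundant, respectively. This is checked in Section A.1.

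## 3 The penalty term of a redundant model

Analytic geometry is a standard tool for singular models (Watanabe 2009). We need only two elementary consequences of it.

**Lemma 1.** *Let $F$ be a real analytic map from a neighborhood of $\theta_0$ into a Hilbert space, with $F(\theta_0)=0$. Let $U$ be a bounded injective linear map into another Hilbert space. On some neighborhood of $\theta_0$, every critical point of $\|F\|^2$ is a zero of $F$, and $\|F\|\le C\|UF\|$.*

**Theorem 1.** *For a redundant model, there is $c>0$ such that*
$$T(\theta)\ge c/h(\theta)\qquad\text{for all }\theta\in\Theta. \tag{5}$$

The proof is of Newton–Kantorovich type, with lengths measured by $I_x$. If $Th$ were small, we could move from $\theta$ to a point representing $q$ without losing the nonsingularity of $I_y$, contrary to (R2). The result parallels the principle that a condition number is the reciprocal of a distance to ill-posed problems (Demmel 1987). Here the distance is between distributions, although the parameter is not identifiable. In particular, the eigenvalue used by Windham and Cutler (1992) is at most $Ch$.

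The simulations of Shimodaira and Maeda (2018) use normal mixtures with unknown variances. There (R1) can fail, because a superfluous component may have much heavier tails than $q$. A polynomial bound still holds.

**Proposition 1.** *Consider univariate normal mixtures whose means and variances lie in a compact subset of $\mathbb R\times(0,\infty)$, and let $q$ have $k_0$ components from this set. Let $\bar\sigma^2$ be the largest permitted variance, let $\sigma_*^2$ be the largest true variance, and put $\rho=\max(2,\bar\sigma^2/\sigma_*^2)$. For $k>k_0$ and $0<\gamma<2/\rho$, we have $T\ge ch^{-\gamma}$. If $\bar\sigma^2<2\sigma_*^2$, these models are redundant and (5) holds.*

## 4 Consistency

The penalty grows polynomially, so a simple covering bound is enough to control the likelihood.

**Lemma 2.** *Let the sample be drawn from $g$, and let $S$ be a subset of a fixed ball in $\mathbb R^d$. Suppose that $R(y;\vartheta)\ge0$ satisfies $|R(y;\vartheta)-R(y;\vartheta')|\le N(y)|\vartheta-\vartheta'|^{1/2}$ on $S$, with $\int gN\le C_0$. Then*
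$$P\Big\{\sum_t\log R(y_t;\vartheta)\ge x\text{ for some }\vartheta\in S\Big\}\le Cn^{2d}\exp\Big\{-x+n\sup_S\int g\,(R-1)\Big\},$$
*where $C$ depends only on the ball and $C_0$.*

Taking $R=p_\theta/g$ and $R=(p_\theta/g)^{1/2}$, and using (4), we obtain uniformly in $g$
$$P\{\ell(\hat\theta)-\ell(g)\ge x\}\le Cn^{2d}e^{-x}, \tag{6}$$
$$P\{\ell(\theta)\ge\ell(g)-x\text{ for some }\theta\text{ with }h(p_\theta,g)\ge r\}\le Cn^{2d}e^{(x-nr^2)/2}. \tag{7}$$

**Theorem 2.** *Consider a finite list of models, each wrong, regular or redundant, of which at least one is regular. Select the model minimizing (1).*

*(a) A wrong model is selected with probability at most $Ce^{-cn}$, and a redundant model with probability at most $C\exp(-cn^{1/3})$.*

*(b) Suppose that the sample is instead drawn from $q_n$, where $\int q_n\log(q_n/q)=o(n^{-2/3})$. With probability tending to one, the selected model is still one that is regular for $q$.*

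Let $\hat k$ denote the selected number of components or factors among $1\le k\le K$, where $K>k_0$. In Examples 1 and 2, part (a) and the Borel–Cantelli lemma give $\hat k\to k_0$ almost surely. In the setting of Proposition 1, the same proof gives $P(\hat k\ne k_0)=O(\exp(-n^\beta))$ for every $\beta<1/(1+\rho)$.

Part (b) is the price of consistency. In Example 1, a genuine extra component at a fixed location is missed whenever its weight is $o(n^{-1/3})$. A likelihood ratio test can detect it as soon as the weight is much larger than $n^{-1/2}$.

## 5 The exact exponent for mixtures

We now work in Example 1. In this section the inner product is $\langle u,u'\rangle=\int uu'/q$. Let $s(\phi)$ be the vector of the $m+1$ functions $f(\phi),\nabla f(\phi)$, and let $B(\phi)=\operatorname{diag}(1,J(\phi))$. Let $\Pi$ be the projection onto the orthogonal complement of the entries of $s(\phi_1^0),\dots,s(\phi_{k_0}^0)$.

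A *configuration* $\xi=(\epsilon_j,\phi_j)_{j=1}^r$ consists of positive numbers $\epsilon_j$ and distinct points $\phi_j\in\Omega$, none of which is a true atom. Let $\Gamma$ be the Gram matrix of the entries of $\Pi s(\phi_1),\dots,\Pi s(\phi_r)$. It is nonsingular by linear independence. Define
$$\nu(\xi)=\Big\|\sum_j\epsilon_j\Pi f(\phi_j)\Big\|,\qquad \tau(\xi)=\operatorname{tr}\left\{\operatorname{diag}\big(\epsilon_j^{-1}B(\phi_j)\big)_{j}\,\Gamma^{-1}\right\}.$$
The first quantity measures how visible the extra components are, and the second measures their penalty. The product is unchanged when all the $\epsilon_j$ are multiplied by a common factor. Put
$$A=\inf\{\nu(\xi)\tau(\xi):1\le r\le K-k_0\}. \tag{8}$$

To describe the fits that matter, let $\vartheta=(\xi,\omega,\zeta)$ with $\sum_i\omega_i+\sum_j\epsilon_j=0$. We call such a $\vartheta$ *admissible*. Let $\theta(\delta,\vartheta)$ be the mixture with weights $\pi_i^0+\delta\omega_i$ at $\phi_i^0+\delta\zeta_i$, and weights $\delta\epsilon_j$ at $\phi_j$. Its derivative in $\delta$ at zero is
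$$u_\vartheta=\sum_i\{\omega_if(\phi_i^0)+\pi_i^0\zeta_i^\top\nabla f(\phi_i^0)\}+\sum_j\epsilon_jf(\phi_j),$$
and $\|u_\vartheta\|\ge\|\Pi u_\vartheta\|=\nu(\xi)$.

**Lemma 3.** *Consider the model with $k=k_0+r$ components.*

*(a) As $\delta\downarrow0$, locally uniformly in admissible $\vartheta$, we have $\|p_{\theta(\delta,\vartheta)}-q-\delta u_\vartheta\|=O(\delta^2)$. If $r\ge1$, then also $\delta\,T(\theta(\delta,\vartheta))\to\tau(\xi)$.*

*(b) Let $\delta_n\downarrow0$ and $h(\theta_n)=O(\delta_n)$. Suppose that one of the following holds:*

- *$r=0$;*
- *$T(\theta_n)=O(1/\delta_n)$;*
- *$(p_{\theta_n}-q)/\delta_n\to u_{\vartheta^*}$ in $L^1$ for an admissible $\vartheta^*$ with $r$ extra atoms.*

*Then, along a subsequence and after relabeling, $\theta_n=\theta(\delta_n,\vartheta_n)$ with $\vartheta_n$ converging to an admissible limit. In the third case the limit is $\vartheta^*$.*

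Thus splitting a true component is too heavily penalized to matter. The relevant errors come from separate components with weights of order $n^{-1/3}$.

**Theorem 3.** *In Example 1, with candidates $1\le k\le K$ and $K>k_0$, we have $0<A<\infty$ and*
$$\lim_{n\to\infty}n^{-1/3}\log P(\hat k\ne k_0)=-\tfrac12(bA)^{2/3}. \tag{9}$$

The missing-data penalty of PDIO is twice that of $\mathrm{AIC}_{x;y}$, so its error exponent is larger by the factor $2^{2/3}$. The proof also constructs alternatives of divergence $O(n^{-2/3})$ under which $k_0$ is rejected with probability tending to one. Hence the scale in Theorem 2(b) is exact for these models.

For an explicit case, let $q=N(0,1)$, with unit-variance components and means in $[-\bar\mu,\bar\mu]$. Then
$$\langle\Pi f(\mu),\Pi f(\mu')\rangle=e^{\mu\mu'}-1-\mu\mu'\ge0.$$
Deleting an extra atom therefore cannot increase $\nu$. It cannot increase $\tau$ either, because a diagonal block of $\Gamma^{-1}$ dominates the inverse of the corresponding block of $\Gamma$. So $r=1$ suffices in (8). With $\lambda=\mu^2$, the matrix $\Gamma$ has diagonal entries $e^\lambda-1-\lambda$ and $(1+\lambda)e^\lambda-1$, and off-diagonal entry $\mu(e^\lambda-1)$. For every $K\ge2$, this gives
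$$A=\inf_{0<\lambda\le\bar\mu^2}\frac{(2+\lambda)(e^\lambda-1)\sqrt{e^\lambda-1-\lambda}}{e^{2\lambda}-(2+\lambda^2)e^\lambda+1}. \tag{10}$$

## 6 Normal mixtures without bounds

The constant (10) tends to zero as $\bar\mu\to\infty$, so it is natural to suspect that consistency depends on compactness. Two further facts point the same way. With unrestricted means, the likelihood ratio of two components against one true component diverges (Hartigan 1985), so AIC overfits with probability tending to one. Moreover, a well-separated component has little missing information, so (5) is no longer available. Nevertheless, the criterion remains consistent.

**Theorem 4.** *Let $q$ be a mixture of $k_0$ distinct univariate normal distributions with unit variance. Fit unit-variance normal mixtures with unrestricted means, for every $k\ge1$. Then*
$$P\{\mathrm{IC}(k)>\mathrm{IC}(k_0)\text{ for all }k\ne k_0\}\to1 .$$

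The proof shows that a superfluous component can have a small penalty only if it lies near an extreme of the sample. It then shows that, with high probability, the likelihood equations have no solution with an atom there.

## 7 Concluding remarks

The term $\operatorname{tr}(I_xI_y^{-1})$ was introduced as a bias correction of constant order. In a redundant model it is at least of order $1/h$. This makes $\mathrm{AIC}_{x;y}$ and PDIO consistent against superfluous latent structure, with far smaller error probabilities than their form suggests. It also makes them insensitive to weak latent structure, so they should not be expected to behave like AIC when the number of components or factors is in question.

Our results are asymptotic. They concern global likelihood maximizers and expected information matrices, with $q$ belonging to some candidate. They do not assert that the criteria remain unbiased in redundant models, and they do not address the choice among several regular models. The criterion of Cavanaugh and Shumway (1998) has a different goodness-of-fit term and is not covered. We have not determined the exact error rate in Theorem 4, or in Proposition 1 with unknown variances.

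## Appendix A. Technical details

### A.1 Verification of Example 2

The complete-data model is a normal regression, so (R3) holds. Condition (R1) holds with $w$ a multiple of a normal density whose covariance is slightly smaller than that of $q$. The matrix $I_y$ is singular exactly when the map
$$(\dot\Lambda,\dot\Psi)\mapsto\dot\Lambda\Lambda^\top+\Lambda\dot\Lambda^\top+\dot\Psi$$
has a nonzero kernel element with $\dot\Lambda$ lower triangular.

Let $k>k_0$ and $p_\theta=q$. If $\Lambda v=0$ for some $v\ne0$, then $(e_mv^\top,0)$ is such an element. Otherwise $\Lambda$ has rank $k$, and $D=\Lambda\Lambda^\top-\Lambda_0\Lambda_0^\top$ is a nonzero diagonal matrix. Its rank is at most $k+k_0$, so it has at least $k_0$ zero diagonal entries. Take $i$ with $D_{ii}\ne0$. There is a vector $a$ with $a_i=1$ and $\Lambda_0^\top a=0$ whose other nonzero entries are at zeros of $D$. Then $\Lambda\Lambda^\top a=D_{ii}e_i$, so $e_i=\Lambda v$ for some $v$.

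The unrestricted kernel now contains $(e_iv^\top,-2e_ie_i^\top)$, as well as $(\Lambda S,0)$ for every skew-symmetric $S$. Its dimension exceeds $k(k-1)/2$, which is the number of triangularity constraints. This proves (R2).

The true covariance has a nonsingular off-diagonal $k_0\times k_0$ block, so the models with $k<k_0$ are wrong. For $k=k_0$, deleting any row of $\Lambda_0$ leaves two disjoint submatrices of rank $k_0$. This determines $\Psi$, and determines $\Lambda$ up to rotation (Anderson and Rubin 1956, Theorem 5.1). For each $i$, choose $a,a'$ in the kernel of $\Lambda^\top$ whose supports meet exactly at $i$. A kernel element of the map satisfies $a^\top\dot\Psi a'=0$, so $\dot\Psi=0$. Then $\dot\Lambda=\Lambda S$ with $S$ skew-symmetric, and triangularity forces $S=0$. Thus this model is regular. ∎

### A.2 Proof of Lemma 1

We use the curve selection lemma (Łojasiewicz 1965). Suppose that a set is defined near a point of its closure by finitely many analytic equations and strict inequalities. Then some analytic curve starts at that point and lies in the set for small positive times.

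If critical points with $F\ne0$ accumulated at $\theta_0$, there would be a curve of them starting at $\theta_0$. Along it $\|F\|^2$ would be constant, hence zero, which is a contradiction.

If the second assertion failed, $(\theta_0,0)$ would be in the closure of
$$\{(\theta,\varepsilon):\|UF(\theta)\|^2<\varepsilon\|F(\theta)\|^2\}.$$
Take a curve $(\theta(s),\varepsilon(s))$ from this point into the set. By analyticity, $F(\theta(s))=s^ja+O(s^{j+1})$ for some $j$ and some $a\ne0$. Then $\|UF\|^2/\|F\|^2\to\|Ua\|^2/\|a\|^2>0$, contradicting $\varepsilon(s)\to0$. ∎

### A.3 Proof of Theorem 1

Since $h$ is continuous and $T\ge1$, compactness reduces the claim to a neighborhood of each $\theta_0\in\Theta_0$. Let $F(\theta)=p_\theta-q$, with the norm of $L^2(1/w)$. The function $W=q+\operatorname{diam}(\Theta)M$ dominates $w$ and all $p_\theta$ with $\theta\in\Theta$. Hence $\int F^2/W\le4h^2$ on $\Theta$.

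Apply Lemma 1 to the inclusion of $L^2(1/w)$ in $L^2(1/W)$. We obtain a ball $V'$ about $\theta_0$, with closure in $V$, in which every critical point of $\|F\|^2$ is a zero, and
$$\|F(\theta)\|\le Ch(\theta)\qquad\text{on }V'\cap\Theta. \tag{11}$$

Fix $\theta\in\Theta$ in the concentric ball of half the radius, with $T=T(\theta)<\infty$. Write $r=\|F(\theta)\|$ and $|v|_\theta^2=v^\top I_x(\theta)v$. By (R1) and (2),
$$\|DF(\theta)v\|^2\ge v^\top I_y(\theta)v\ge|v|_\theta^2/T. \tag{12}$$
Suppose that $rT\le\eta$, where $\eta$ is a small constant. Define
$$E=\{\theta+v:|v|_\theta\le\varrho\},\qquad \varrho=3r\sqrt T\le3\eta/\sqrt T.$$
We claim that $E\subset V'\cap V^+$ and that, for a constant $C_2$ independent of $\theta$,
$$\|D^2F(\theta')[v,v']\|\le C_2|v|_\theta|v'|_\theta\qquad(\theta'\in E). \tag{13}$$

This is immediate when $I_x$ is positive definite on $V$. For a mixture, apply (2) to a direction that moves only $\phi_j$. Its complete-data information is at least $c\pi_j$, and its incomplete-data information is at most $C\pi_j^2$. Thus
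$$T\ge c/\pi_j\qquad\text{for every }j. \tag{14}$$
It follows that $\varrho\le C\eta\sqrt{\pi_j}$. By (3), the displacements within $E$ satisfy $|\dot\pi_j|\le C\eta\pi_j$ and $|\dot\phi_j|\le C\eta$. For small $\eta$, this gives $E\subset V'\cap V^+$, and the weights on $E$ are at most $2\pi_j$. The left side of (13) is therefore at most
$$C\sum_j\left(|\dot\pi_j||\dot\phi_j'|+|\dot\pi_j'||\dot\phi_j|+\pi_j|\dot\phi_j||\dot\phi_j'|\right).$$
The Cauchy–Schwarz inequality and (3) prove the claim.

If $r>0$, then (12) and (13) give, on the boundary of $E$,
$$\|F\|\ge\varrho/\sqrt T-r-C_2\varrho^2/2\ge(2-9C_2\eta/2)r>r.$$
So $\|F\|^2$ has an interior minimizer $\theta^*$ in $E$, and $F(\theta^*)=0$ by the choice of $V'$. If $r=0$, take $\theta^*=\theta$. In both cases,
$$\|DF(\theta^*)v\|\ge(T^{-1/2}-C_2\varrho)|v|_\theta\ge(1-3C_2\eta)T^{-1/2}|v|_\theta .$$
For small $\eta$, this makes $I_y(\theta^*)$ nonsingular, contrary to (R2). Hence $rT>\eta$, and (11) gives (5). ∎

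### A.4 Proof of Proposition 1

Rescale so that $\sigma_*=1$, and fix $\theta_0\in\Theta_0$. Finite normal mixtures are identifiable (Teicher 1963), which gives (R2) as in Example 1. It also shows that $p_\theta\ge w=c\exp\{-(1+\varepsilon)y^2/2\}$ near $\theta_0$, for any fixed $\varepsilon>0$. If all variances at $\theta_0$ are below 2, then (R1) and (R3) hold for small $\varepsilon$. Section A.3 then gives $T\ge c/h$ near $\theta_0$.

Otherwise, some component $j$ has variance $\rho_j\in[2,\rho]$ at $\theta_0$, and its weight there is zero. Choose $0<s<1/(\rho_j-1)<s'$ with $2s/(1+s')>\gamma$. This is possible because the limiting value of that ratio is $2/\rho_j$.

Write $f_j$ for the density of this component. Apply (2) to its mean, and use $\pi_jf_j/p_\theta\le(\pi_jf_j/p_\theta)^s$. Near $\theta_0$,
$$1/T\le C\pi_j^s\int(1+y^2)f_j^{1+s}w^{-s}\le C\pi_j^s,$$
since $(1+s)/\rho_j>s$ and $\varepsilon$ may be taken small.

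Now consider the event $y>\{2(1+s')\log(1/\pi_j)\}^{1/2}$. As $\theta\to\theta_0$, its probability under $q$ is $\pi_j^{1+s'+o(1)}$. Its probability under $p_\theta$ is at least $\pi_j^{1+(1+s')/\rho_j+o(1)}$. Since $(1+s')/\rho_j<s'$, we obtain $h^2\ge c\pi_j^{1+s'}$. Thus $T\ge ch^{-2s/(1+s')}$ near $\theta_0$, and compactness completes the proof. ∎

### A.5 Proofs of Lemma 2 and Theorem 2

Cover $S$ by $Cn^{2d}$ balls of radius $n^{-2}$ centered in $S$. On the ball with center $\vartheta_c$, we have $R(y;\vartheta)\le R(y;\vartheta_c)+N(y)/n$. Apply Markov's inequality to the product of these upper bounds, use $1+u\le e^u$, and sum over the balls. This proves Lemma 2.

For Theorem 2, fix a regular candidate. Its penalty is bounded on $\{h\le r_0\}$ for some $r_0>0$, and its maximized log-likelihood is at least $\ell(q)$. By (7), outside an event of probability $Ce^{-cn}$, its criterion is at most $-2\ell(q)+C$. Outside this event, the selected model satisfies
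$$2\{\ell(\hat\theta)-\ell(q)\}\ge bT(\hat\theta)-C. \tag{15}$$

In a wrong model, $h$ is bounded away from zero, so (7) shows that (15) has exponentially small probability. In a redundant model, (7) bounds the probability of $h(\hat\theta)\ge n^{-1/3}$ by $C\exp(-cn^{1/3})$. On the complementary event, Theorem 1 gives $T(\hat\theta)\ge cn^{1/3}$, and (6) gives the same bound for the probability of (15). This proves (a).

If only $T\ge ch^{-\gamma}$ is known, splitting at $h=n^{-1/(2+\gamma)}$ gives the exponent $n^{\gamma/(2+\gamma)}$. This yields the rate stated for Proposition 1, where the $k_0$-component model is regular because the component densities and their first derivatives are linearly independent.

For (b), let $E$ be the event that a wrong or redundant model is selected, and let $P_n$ denote probability under $q_n$. The data-processing inequality gives
$$P_n(E)\log\{1/P(E)\}\le n\int q_n\log(q_n/q)+\log2=o(n^{1/3}).$$
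By (a), $P_n(E)\to0$. ∎

### A.6 Proof of Lemma 3

On bounded parameter sets, every derivative of $f(\phi)$ is bounded by $Cf_0e^{C|y|}$, and every mixture density is at least $cf_0e^{-C|y|}$. Also, $\int f_0e^{C|y|}<\infty$ for every $C$. These bounds justify all expansions and limits in this section and the next. In particular, they give the first assertion of (a).

Use $(\dot\pi_j,\pi_j\dot\phi_j)_j$ as coordinates for directions. By (3), the complete-data form is $\operatorname{diag}(\pi_j^{-1}B(\phi_j))$. The incomplete-data form is the Gram matrix $G$ of $s(\phi_1),\dots,s(\phi_k)$ in $L^2(1/p_\theta)$.

Dropping the constraint $\sum_j\dot\pi_j=0$ adds the direction $\dot\pi=\pi$, $\dot\phi=0$. In both forms, it has length one and is orthogonal to the constrained directions. Therefore
$$T+1=\operatorname{tr}\{\operatorname{diag}(\pi_j^{-1}B(\phi_j))\,G^{-1}\}.$$
At $\theta(\delta,\vartheta)$, the matrix $G$ tends to the nonsingular Gram matrix in $L^2(1/q)$. After multiplication by $\delta$, only the blocks of the extra atoms survive. By the Schur complement formula, the corresponding block of the limit of $G^{-1}$ is $\Gamma^{-1}$. This proves (a).

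For (b), we begin with the strong identifiability argument of Chen (1995) and Ho and Nguyen (2016). Pass to a subsequence along which all weights and atoms converge, and suppress $n$. The limiting mixture is $q$. Hence each set $\mathcal C_i=\{j:\phi_j\to\phi_i^0\}$ is nonempty, with total weight tending to $\pi_i^0$. Let $\mathcal C_0$ contain the remaining indices, and define
$$a_i=\sum_{\mathcal C_i}\pi_j-\pi_i^0,\qquad b_i=\sum_{\mathcal C_i}\pi_j(\phi_j-\phi_i^0),\qquad S_i=\sum_{\mathcal C_i}\pi_j(\phi_j-\phi_i^0)(\phi_j-\phi_i^0)^\top,$$
$$D=\sum_{\mathcal C_0}\pi_j+\sum_i(|a_i|+|b_i|+\operatorname{tr}S_i).$$
Taylor expansion in $L^1$ gives
$$p_\theta-q=\sum_{\mathcal C_0}\pi_jf(\lim\phi_j)+\sum_i\left\{a_if+b_i^\top\nabla f+\tfrac12\operatorname{tr}(S_i\nabla^2f)\right\}(\phi_i^0)+o(D). \tag{16}$$
By linear independence and nonnegativity of the weights, the main term has norm at least $cD$. Hence $D=O(\delta_n)$. If $r=0$, each $\mathcal C_i$ is a singleton, and the conclusion follows.

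Suppose that $T=O(1/\delta_n)$ and that two atoms $j,l$ have the same limit. We may take $\pi_j\le\pi_l$. With $\Delta=|\phi_j-\phi_l|\to0$, we have $\pi_j\Delta^2\le CD$. Consider the direction
$$\dot\pi_j=-\dot\pi_l=1,\qquad \pi_j\dot\phi_j=\pi_l\dot\phi_l=-(\phi_j-\phi_l)/2.$$
The derivative of $p_\theta$ in this direction is
$$f(\phi_j)-f(\phi_l)-\tfrac12(\phi_j-\phi_l)^\top\{\nabla f(\phi_j)+\nabla f(\phi_l)\}.$$
This is the error of the trapezoidal rule, so its norm in $L^2(1/p_\theta)$ is $O(\Delta^3)$. The complete-data information is at least $1/\pi_j$. By (2),
$$\delta_nT\ge c\delta_n/(\pi_j\Delta^6)\ge c\Delta^{-4}\to\infty,$$
which is a contradiction. Thus all limiting atoms are distinct. The bound on $D$ makes $\omega,\zeta,\epsilon$ bounded, and (14) keeps each $\epsilon_j$ away from zero. A further subsequence has an admissible limit.

In the third case, divide (16) by $\delta_n$. Linear independence forces each of the $r$ extra atoms of $\vartheta^*$ to be the limit of an atom in $\mathcal C_0$. Since there are only $k_0+r$ atoms, this exhausts $\mathcal C_0$, and each $\mathcal C_i$ is a singleton. Comparing coefficients gives $\vartheta_n\to\vartheta^*$. ∎

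### A.7 Proof of Theorem 3

Given $\xi$, choose $\omega,\zeta$ so that $u_\vartheta=\sum_j\epsilon_j\Pi f(\phi_j)$. This $\vartheta$ is admissible, because $\int u_\vartheta=\langle u_\vartheta,q\rangle=0$. We call it the *orthogonal extension* of $\xi$. For it, $h(\theta(\delta,\vartheta))\le\delta\nu(\xi)+O(\delta^2)$. Theorem 1 and Lemma 3(a) then give $\nu\tau\ge c$, so $0<A<\infty$.

From now on, let $\delta=n^{-1/3}$ and $\kappa=(bA)^{2/3}$.

*Upper bound.* By Theorem 2, it suffices to consider a fixed $k>k_0$. Take $C_1$ large. By (6), (7) and (15), outside an event of probability $O(\exp(-\kappa n^{1/3}))$, selection of $k$ implies (15) and
$$h(\hat\theta_k)\le C_1\delta,\qquad T(\hat\theta_k)\le C_1/\delta.$$
By Lemma 3(b), there is a compact set $\mathcal K$ of admissible points such that, for large $n$, every parameter satisfying these two bounds is $\theta(\delta,\vartheta)$ for some $\vartheta\in\mathcal K$, up to labels. Otherwise we could choose a sequence with no admissible subsequential limit. Write $\hat\theta_k$ in this form.

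If $b\tau(\xi)\ge\kappa$, then (15) and Lemma 3(a) give $\ell(\hat\theta_k)-\ell(q)\ge(\kappa/2-o(1))n^{1/3}$. By (6), this has probability at most $\exp\{-(\kappa/2-o(1))n^{1/3}\}$.

If $b\tau(\xi)<\kappa$, then $\|u_\vartheta\|^2\ge(A/\tau(\xi))^2>\kappa$. Fix $0<\eta<1$ and let
$$R(y;\vartheta)=\left\{\frac{p_{\theta(\delta,\vartheta)}(y)}{p_{\theta((1-\eta)\delta,\vartheta)}(y)}\right\}^{1/\eta}.$$
Both parameters belong to the model for large $n$. Since $\hat\theta_k$ maximizes the likelihood, $\sum_t\log R(y_t;\vartheta)\ge0$.

Write $p_{\theta(\delta,\vartheta)}=q+\delta u+\delta^2u_2+O(\delta^3)$, where $u=u_\vartheta$ and $\int u=\int u_2=0$. Then
$$\log R=\delta\frac uq+(2-\eta)\delta^2\left(\frac{u_2}q-\frac{u^2}{2q^2}\right)+O(\delta^3).$$
The derivatives of $R$ in $(\delta,\vartheta)$ up to order three are bounded by $Ce^{C|y|}$. Hence, uniformly on $\mathcal K$,
$$\int q\,(R-1)=-\tfrac12(1-\eta)\delta^2\|u_\vartheta\|^2+O(\delta^3).$$
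Apply Lemma 2 on $\{\vartheta\in\mathcal K:\|u_\vartheta\|^2\ge\kappa\}$. This case has probability at most $\exp\{-((1-\eta)\kappa/2-o(1))n^{1/3}\}$. Letting $\eta\downarrow0$ proves the upper bound.

*Lower bound.* Let $A'>A$. Choose $\xi$ with $\nu\tau<A'$, and scale it so that $\nu^3=bA'$. Then $b\tau<\nu^2$. Let $\vartheta$ be its orthogonal extension, let $k=k_0+r$, and let $g_n=p_{\theta(\delta,\vartheta)}$. We establish three facts when the sample is drawn from $g_n$.

First, $\ell(g_n)-\ell(q)$ has mean $\nu^2n^{1/3}/2+O(1)$ and variance $O(n^{1/3})$. Thus
$$\ell(g_n)-\ell(q)=(\nu^2/2+o_p(1))n^{1/3}. \tag{17}$$

Second, (7) gives $h(p_{\hat\theta_k},g_n)=o_p(\delta)$. The third case of Lemma 3(b), followed by Lemma 3(a), gives $\delta T(\hat\theta_k)\to\tau$ in probability.

Third, we have $\ell(\hat\theta_{k_0})\ge\ell(q)$. By (17), (7) and the case $r=0$ of Lemma 3(b), $\hat\theta_{k_0}$ lies within $C\delta$ of the true parameter for $q$, up to labels, with probability tending to one. On this neighborhood, orthogonality gives
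$$\int g_n(p_\theta/q-1)=\langle g_n-q,\,p_\theta-q\rangle=O(\delta^3)=O(1/n).$$
Lemma 2 with $R=p_\theta/q$ therefore gives $\ell(\hat\theta_{k_0})-\ell(q)=O_p(\log n)$.

Since $\ell(\hat\theta_k)\ge\ell(g_n)$, these facts imply
$$\mathrm{IC}(k)-\mathrm{IC}(k_0)\le-(\nu^2-b\tau-o_p(1))n^{1/3}.$$
So $\hat k\ne k_0$ with probability tending to one under $g_n$. Changing the measure back to $q$ by (17), we obtain
$$P(\hat k\ne k_0)\ge\exp\{-(\nu^2/2+o(1))n^{1/3}\}.$$
Finally, $\nu^2=(bA')^{2/3}$, and we let $A'\downarrow A$. ∎

### A.8 Proof of Theorem 4

Let $f_\mu$ be the $N(\mu,1)$ density, $\bar\Phi$ the standard normal tail function, and $L=\sqrt{2\log n}$. Translate so that the true means are $\mu_1^0<\dots<\mu_{k_0}^0=0$. Then $q\ge cf_0$ everywhere, and $q\le f_0$ on $[0,\infty)$.

With probability tending to one, the sample lies in $[\mu_1^0-L,L]\subset[-2L,2L]$. We work on this event. Every atom of positive weight in a likelihood maximizer lies in the range of the sample, since moving it into that range would increase the likelihood. Write $p_G$ for the mixture with mixing distribution $G$ on $[-2L,2L]$. All bounds below are uniform in $k$.

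*Step 1: likelihood bounds.* We use an entropy bound of the type in Ghosal and van der Vaart (2001). In
$$p_G(y)=f_0(y)\int e^{\mu y-\mu^2/2}\,dG(\mu),$$
replace $e^{\mu y}$ by its Taylor polynomial of degree $C\log n$. For large $C$, the error on $[-2L,2L]$ is at most $n^{-10}$. The densities therefore lie within $n^{-10}$ of a bounded subset of a linear space of dimension $O(\log n)$. They can be covered by $\exp(C\log^2n)$ sets of diameter $n^{-9}$ in the supremum norm on this interval.

The proof of Lemma 2 now gives (6) and (7) with the prefactor $\exp(C\log^2n)$. Hence, with probability tending to one, for all $G$,
$$\ell(p_G)-\ell(q)\le C\log^2n, \tag{18}$$
$$\ell(p_G)\ge\ell(q)-\log^2n\quad\Longrightarrow\quad h(p_G,q)^2\le C\log^2n/n. \tag{19}$$

*Step 2: the mixing distribution.* We use moment comparison, as in Wu and Yang (2020). Suppose that $G$ satisfies the conclusion of (19). The Hermite polynomials satisfy $\int H_ip_G=\int\mu^i\,dG$, and the Cauchy–Schwarz inequality gives
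$$\Big|\int H_i(p_G-q)\Big|\le CL^ih(p_G,q).$$
Thus the first $2k_0$ moments of $G$ are within $n^{-1/2+o(1)}$ of the true ones. Integrating $\prod_i(\mu-\mu_i^0)^2$ yields
$$\int\min_i(\mu-\mu_i^0)^2\,dG\le n^{-1/2+o(1)}. \tag{20}$$

The mass outside the intervals $|\mu-\mu_i^0|\le n^{-1/8}$ is therefore at most $n^{-1/4+o(1)}$. Integrating the Lagrange polynomials of the true means shows that the $i$th interval has mass $\pi_i^0+O(n^{-1/8})$. Consequently,
$$p_G(y)\ge q(y)\exp\{-Cn^{-1/8}(1+|y|)\}. \tag{21}$$
In particular, $G$ has at least $k_0$ atoms. If it has exactly $k_0$, its parameter tends to the true one.

It follows that $\mathrm{IC}(k_0)\le-2\ell(q)+C$, whereas $\mathrm{IC}(k)\ge-2\ell(q)+2\log^2n$ for $k<k_0$. By (18), it remains to show that $T(\hat\theta_k)/\log^2n\to\infty$ uniformly in $k>k_0$. Fix such a fit, and write $p$ for its density. It satisfies (20) and (21), and we may assume that its weights are positive.

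*Step 3: all atoms are near the true means.* Suppose that all atoms lie in $[\mu_1^0-1,1]$. Two of them, say $j$ and $l$ with $\pi_j\le\pi_l$, have the same nearest true mean. By (20), $\pi_j(\mu_j-\mu_l)^2\le n^{-1/2+o(1)}$.

Transferring weight between these atoms has complete-data information at least $1/\pi_j$. By (21), it has incomplete-data information at most $C(\mu_j-\mu_l)^2$. Hence $T\ge n^{1/2-o(1)}$.

*Step 4: an outlying atom away from the edge.* Otherwise, by reflection, it suffices to treat an atom $\mu\in(1,L]$. Its weight $\epsilon$ tends to zero by (20). Put $a=L^{1/3}$, and first suppose that $\mu\le L-a$.

Apply (2) to the direction in the weights whose density derivative is $f_\mu-p$. Its complete-data information is $1/\epsilon-1$, so
$$\frac{1-\epsilon}T\le\int f_\mu\,\frac{\epsilon f_\mu}p. \tag{22}$$
The function $\lambda(y)=\epsilon f_\mu(y)/f_0(y)$ is increasing. If $\lambda(\mu+3a/4)\ge4$, then $p\ge4q$ on $(L-a/4,\infty)$. This would give
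$$h(p,q)^2\ge c\,\bar\Phi(L-a/4)\ge n^{-1}e^{cLa},$$
contrary to (19). Therefore $\lambda(\mu+a/2)\le4e^{-\mu a/4}\le4e^{-a/4}$.

Split the integral in (22) at $\mu+a/2$. Use (21) below this point and $\epsilon f_\mu\le p$ above it. The integral is at most $Ce^{-a/4}+\bar\Phi(a/2)$. Thus $T\ge ce^{a/4}$, which exceeds every power of $\log n$.

*Step 5: there is no atom at the edge.* The likelihood equation for the weights gives $n^{-1}\sum_tf_\mu(y_t)/p(y_t)=1$ at every fitted atom. By (21), a fitted atom must therefore satisfy
$$S(\mu):=\frac1n\sum_t\mathbf 1\{y_t\le L\}\frac{f_\mu(y_t)}{q(y_t)}\ge1-n^{-1/9}. \tag{23}$$
The process $S$ does not depend on the fit, and $ES(L-x)=1-\bar\Phi(x)$. For $0\le x\le a$, define
$$Z(x)=e^{x^2/2}\{S(L-x)-ES(L-x)\}.$$
With $u=L-y$, this is a centered average of the variables $\mathbf 1\{u\ge0\}f_0(u)e^{xu}/q(L-u)$. Using $q\ge cf_0$ and $e^{L^2/2}=n$, we obtain for $Z$ and its first derivative ($i=0,1$)
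$$E\{Z^{(i)}(x)^2\}\le C\int_0^\infty u^{2i}e^{-u^2/2-(L-2x)u}\,du\le CL^{-2i-1}.$$
Hence
$$E\sup_{0\le x\le a}|Z(x)|\le C(L^{-1/2}+aL^{-3/2})=o(1/a).$$
On the other hand, $e^{x^2/2}\bar\Phi(x)\ge c/a$ on $[0,a]$. With probability tending to one, it follows that
$$S(L-x)\le1-\tfrac12\bar\Phi(a)<1-n^{-1/9}\qquad\text{for all }0\le x\le a.$$
This contradicts (23) for any atom in $[L-a,L]$. The same argument applies at the left edge. Thus Step 3 or Step 4 applies to every fit with $k>k_0$, which completes the proof. ∎
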